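# Sharp degree thresholds for bootstrapping every statistic from a compressed dynamic multiplex dot product graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for dynamic multiplex networks are calibrated by compressing the network into an embedding and simulating new networks from it. We determine when such a bootstrap can give valid $p$-values for every test statistic at once. We consider directed random dot product graphs on $n$ nodes with known dimension $d\ge2$, well-conditioned latent positions, edge probabilities of a common order, boundedly many time points and at most $n$ equal layers. Let $D\ge\log^4n$ be the order of the degree after pooling the layers. Call a bootstrap *compressive* if it retains $o(\min\{n^2,nD/\log n\})$ bits of the data. With fixed latent positions, a compressive bootstrap that is asymptotically valid for every statistic exists if and only if $D/n\to\infty$. This excludes even dense networks with boundedly many layers. If the sender positions are sampled from an unknown smooth density, one exists if and only if $D/\sqrt n\to\infty$. In this second case, for $D=O(n)$, a polynomial-time algorithm attains the threshold up to a factor $\log^4n$. Below the thresholds, every compressive bootstrap has Type-I error tending to one for some statistic and some null law.

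## 1 Introduction

The null distribution of a network statistic is rarely available in closed form. Under a latent position model, the usual remedy is to embed the graph and simulate from the embedding (Tang et al., 2017). Baum, Sanna Passino and Gandy (2025) use this approach to test for differences between the layers of a dynamic multiplex network. They prove that a suitable critical value exists for their statistic $\psi_n$, and support the bootstrap that estimates it by simulation. They also report inflated Type-I errors when the embedding dimension is too large, and they suggest kernel and two-to-infinity statistics, each of which would need its own calibration.

This raises a question about the approach as a whole. Can a network be compressed and regenerated so faithfully that *any* statistic may be calibrated against the copies?

We answer this question for the dynamic multiplex random dot product graph, under the conditions of Section 3.1. Let $D$ be the order of the pooled degree. The answer is governed by

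$$\gamma_1=\sqrt{n/D}\quad\text{(fixed positions)},\qquad \gamma_2=\sqrt n/D\quad\text{(random sender positions)}.$$

A compressive bootstrap can be valid for every statistic exactly when the relevant $\gamma_r$ tends to zero. The negative half covers every embedding and every way of simulating from it. The positive half uses the plug-in bootstrap, conditioned to reproduce a bounded number of measurements per node. It covers a single sparse network when the sender positions are random, and it never estimates their density. We know of no earlier network bootstrap with a proved guarantee for all statistics under unknown continuous latent positions, and of no earlier lower bound for this problem.

Section 1.1 reviews related work and Section 2 defines the problem. Section 3 gives the results and the algorithm, and Section 4 applies them to multiplex hypotheses. The proofs are in Appendix A.

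### 1.1 Background and related literature

#### 1.1.1 Bootstrap methods for graphs

Existing guarantees concern particular families of statistics, such as motif densities (Green and Shalizi, 2022), local statistics (Zu and Qin, 2024) and $U$-statistics of the latent positions (Levin and Levina, 2025). The last paper also proves convergence of whole resampled networks in a Wasserstein distance, which does not control arbitrary statistics. Dilworth, Davis and Lawson (2025) check empirically whether an observed and a resampled network have exchangeable embeddings, using the permutation test of Davis et al. (2023). They find that different bootstraps fail different criteria, and they ask for methods that satisfy all of them.

#### 1.1.2 Approximate sufficiency

Resampling conditionally on a sufficient statistic calibrates every test. Barber and Janson (2022) extend this principle by conditioning on a noisy maximum likelihood estimate, and leave latent variable models to future work. We use their criterion of distance to exchangeability and their idea of perturbing the conditioning statistic. Bhaduri et al. (2025) condition on posterior samples instead. They prove a general error bound and study a $10\times10$ rank-one Gaussian matrix numerically.

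Our construction also uses the splitting argument of Le Cam (1974), the hub construction of Besag and Clifford (1989), and a one-step estimator like that of Xie and Xu (2023). The obstruction behind the lower bound is a high-dimensional form of the information loss caused by statistical curvature (Efron, 1975).

## 2 Problem setting

In the dynamic multiplex random dot product graph (DMPRDPG; Baum et al., 2024), layer $k$ at time $t$ has connection probabilities $\rho X^kY^{t\top}$. We index the columns of the unfolded adjacency matrix by receiver–time pairs. The hypothesis that all layers are equal then takes the following form, with $N=n$ and $M=nT$ for $T$ time points.

**Definition 2.1 (DMPRDPG with equal layers).** Given $x_1,\dots,x_N,y_1,\dots,y_M\in\mathbb R^d$ and $\rho\in(0,1]$, the network $A$ has independent entries

$$A^k_{ij}\sim\mathrm{Bernoulli}(\rho\,x_i^\top y_j),\qquad k\in[K],\ i\in[N],\ j\in[M].$$

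Self-loops are included. The *pooled network* is $S=\sum_kA^k$. We put $\mu=K\rho$ and $D=n\mu$.

A *bootstrap* is a randomized map from $A$ to copies $A_1^*,\dots,A_B^*$, each with the same conditional law $Q(A,\cdot)$. For a statistic $\mathcal T$ it returns

$$p_{\mathcal T}=\frac{1+\#\{l:\mathcal T(A_l^*)>\mathcal T(A)\}}{1+B},$$

with ties broken by independent uniform variables. It is *universally valid* over a class $\mathcal P$ of null laws if

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{\mathcal T}\ \sup_{\alpha\in[0,1]}\ \{P(p_{\mathcal T}\le\alpha)-\alpha\}\le0.$$

Write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, so that $d_H^2/2\le d_{TV}\le d_H$.

**Definition 2.2 (Error and memory).** The *error* $\varepsilon$ of a bootstrap is the supremum over $P\in\mathcal P$ of the Hellinger distance from the law of $(A,A_1^*,\dots,A_B^*)$ to the set of exchangeable laws. Its *memory* is

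$$b=\inf_{Q_0}\max_A\mathrm{KL}\{Q(A,\cdot)\,\|\,Q_0\}.$$

It is *compressive* if $b=o(\min\{n^2,nD/\log n\})$.

Exchangeability gives $P(p_{\mathcal T}\le\alpha)\le\alpha+\varepsilon$ for all $\mathcal T$ and $\alpha$. The memory bounds the mutual information between $A$ and a copy, whatever the law of $A$.

Some restriction on memory is needed, since returning $A$ itself has error zero. Ours is mild: up to logarithmic factors, $\min\{n^2,nD/\log n\}$ bits suffice to store a typical pooled network. A bootstrap that sees only a summary with $e^b$ possible values has memory at most $b$. In particular, simulating from a fixed-dimensional embedding stored to polynomial precision has memory $O(n\log n)$.

## 3 Methods and results

The two thresholds have a common heuristic explanation. The standardized observed information for the latent positions has a random sender–receiver block $J$, with one entry per node pair and Frobenius norm of order $\gamma_1$. A short summary cannot record $J$. Integrating out the sender positions replaces $J$ by $J^\top J$, whose Frobenius norm is of order $\gamma_2$.

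### 3.1 Key results

Split the rows into two fixed halves $I_1$ and $I_2$. Let $Y$ be the matrix with rows $y_j^\top$.

**Assumption 1 (Regularity).** The dimension $d\ge2$ is fixed, $n\le N,M\le C_0n$ and $K\le n$. The positions lie in fixed compact convex sets $\mathcal X,\mathcal Y$ with nonempty interiors, on which $2c_0\le x^\top y\le1-2c_0$ for some $c_0>0$. Moreover $Y^\top Y\succeq c_1nI_d$.

**Assumption 2 (Null classes).** The $y_j$ are fixed and unknown, and the null class is one of the following.

- $\mathcal P_1$: the $x_i$ are fixed and unknown, with $\sum_{i\in I_h}x_ix_i^\top\succeq c_1nI_d$ for $h=1,2$.
- $\mathcal P_2$: the $x_i$ are i.i.d. with an unknown density $f\in C^1(\mathbb R^d)$, supported in $\mathcal X$, with $\mathbb E|\nabla\log f(x_i)|^4\le C_1$.

Here $c_1>0$ is sufficiently small and $C_1$ is sufficiently large in terms of $\mathcal X$ and $\mathcal Y$.

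A bootstrap may use $d$, $\rho$ and the constants of the class. Below, $c$ and $C$ are positive constants depending only on the class, and $n$ is sufficiently large. The first two theorems concern the two versions of Algorithm 2 in Section 3.2.

**Theorem 3.1 (Validity for every statistic).** *Let Assumptions 1 and 2 hold, with $D\ge\sqrt n$. The exact version with $\sigma=1$ has memory at most $Cn\log n$. For every $B$ and $r\in\{1,2\}$, its error over $\mathcal P_r$ is at most*

$$C\big(\gamma_r+\sqrt{\log n/D}\big).$$

**Theorem 3.2 (Polynomial time).** *Let Assumptions 1 and 2 hold, with $\sqrt{n\log n}\le D\le C_0n$ and $\log^2n\le\sigma\le D^{1/4}$. The sweep version uses polynomially many arithmetic operations per copy and has memory at most $C(n\log n+nD\sigma^{-2}\log^2n)$. For every $B$, its error over $\mathcal P_2$ is at most $C\sigma^2\sqrt n/D$.*

With $\sigma=\log^2n$, the sweep version is compressive, and its error vanishes once $D\gg\sqrt n\log^4n$.

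**Theorem 3.3 (Impossibility).** *Let Assumptions 1 and 2 hold, with $r\in\{1,2\}$, $D\ge\log^4n$ and $D^r\le n^{3/2}$. Consider any compressive bootstrap.*

1. *For some $P\in\mathcal P_r$, the laws of $A$ and $A_1^*$ are at Hellinger distance at least $c\min(1,\gamma_r)$.*
2. *If $\gamma_r\to\infty$, there are null laws $P_n\in\mathcal P_r$ and statistics $\mathcal T_n$ with $P_n(p_{\mathcal T_n}\le\alpha)\to1$, for every fixed $\alpha\in(0,1)$ and $B\ge1/\alpha$.*

**Corollary 1 (Sharp thresholds).** *Let Assumptions 1 and 2 hold, with $D\ge\log^4n$. A compressive, universally valid bootstrap exists over $\mathcal P_1$ if and only if $D/n\to\infty$, and over $\mathcal P_2$ if and only if $D/\sqrt n\to\infty$. If also $D^r\le n^{3/2}$, the optimal error of a compressive bootstrap over $\mathcal P_r$ has exact order $\min(1,\gamma_r)$.*

Part 1 of Theorem 3.3 concerns only the marginal law of one copy. It therefore also shows that no summary with $o(\min\{n^2,nD/\log n\})$ bits is asymptotically sufficient in Le Cam's sense, unless $\gamma_r\to0$.

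### 3.2 Generating the copies by conditional resampling

Let $\mathrm{cl}:\mathbb R\to[c_0/2,1-c_0/2]$ be smooth and nondecreasing, equal to the identity on $[c_0,1-c_0]$, and locally constant outside $[0,1]$. Put

$$\lambda(u)=\mathrm{logit}\{\rho\,\mathrm{cl}(u)\},\qquad \phi(u,v)=\big(\lambda^{(l)}(u^\top v)\,v^{\otimes l}\big)_{l=1}^4 .$$

Thus $\phi(u,v)$ lists the first four derivatives in $u$ of the log-odds of an edge. The derivatives of $\lambda$ of orders one to five are bounded uniformly in $\rho$, and $\lambda'\ge1$ on $[c_0,1-c_0]$. The constants $C_2,C_3,C_4$ below are sufficiently large.

**Algorithm 1 (One pass over a half $I$, with noise level $\sigma$).**

1. *Pilot.* Compute the $d$ leading right singular vectors of the other half of $S$. Multiply by $\sqrt n$ and round to multiples of $n^{-10}$. Call the resulting matrix $\tilde Y$ and its rows $\tilde y_j$.

2. *Row measurements.* For $i\in I$, with independent standard Gaussian vectors $g_i=(g_i',g_i'')$, compute
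$$z_i'=\sum_jS_{ij}\tilde y_j+\sigma g_i',\qquad \check x_i=z_i'/D,\qquad z_i''=\sum_jS_{ij}\phi(\check x_i,\tilde y_j)+\sigma g_i''.$$
Let $\Gamma_i$ be the inverse of $\mu\sum_j\lambda'(\check x_i^\top\tilde y_j)\tilde y_j\tilde y_j^\top$ if this matrix is $\succeq(D/2)I_d$, and zero otherwise. Let $\hat x_i$ be $\Gamma_i$ times the $l=1$ block of $z_i''$, projected onto the ball of radius $C_2$. Write $z_i=(z_i',z_i'')$ and $\phi_{ij}=(\tilde y_j,\phi(\check x_i,\tilde y_j))$.

3. *Column measurements.* Compute $w_j=\sum_{i\in I}S_{ij}[\phi(\tilde y_j,\hat x_i)]$, where $[\cdot]$ rounds to multiples of $D^{-2}$.

4. *Update.* Keeping $\tilde Y$ and $z$ fixed, define a law on the half $A_I$ by
$$\pi(A_I)\propto\prod_{i\in I}\exp\Big\{\sum_jS_{ij}\lambda(\hat x_i^\top\tilde y_j)-\frac1{2\sigma^2}\Big|z_i-\sum_jS_{ij}\phi_{ij}\Big|^2\Big\}.\tag{1}$$
In the *exact version*, redraw $A_I$ from $\pi(\cdot\mid w)$. In the *sweep version*, redraw each column in turn from $\pi$, conditionally on $w_j$ and the other columns. A forward pass visits the columns in increasing order and a backward pass in decreasing order.

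The sweep is implemented by rejection. Under $\pi$, given the other columns, the vectors $(A_{ij}^k)_{k\le K}$ are independent over $i$, with laws

$$q_{ij}\propto q^0_{ij}\,e^{\theta_{ij}S_{ij}-\kappa_{ij}S_{ij}^2},\qquad \theta_{ij}=\frac{\langle\phi_{ij},\,z_i-\sum_{j'\ne j}S_{ij'}\phi_{ij'}\rangle}{\sigma^2},\qquad\kappa_{ij}=\frac{|\phi_{ij}|^2}{2\sigma^2}.\tag{2}$$

Here $q_{ij}^0$ is the law of $K$ independent Bernoulli variables with log-odds $\lambda(\hat x_i^\top\tilde y_j)$. We draw from $\prod_iq_{ij}$ until $w_j$ is reproduced. The pass *gives up*, and returns an empty half, if $n^{C_3}$ draws fail or if some $|\theta_{ij}|+\kappa_{ij}$ exceeds $C_4\sigma^{-1}\log n$. The tilt $\theta_{ij}$ steers each row back towards its measurement, much as in the self-balancing walk of Alweiss, Liu and Sawhney (2021).

**Algorithm 2 (Bootstrap).**

1. Apply backward passes to $A$, over $I_1$ and then $I_2$, to obtain a hub network $A^\circ$.
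2. Independently for each $l\in[B]$, apply forward passes to $A^\circ$, over $I_2$ and then $I_1$, to obtain $A_l^*$.

In the exact version, forward and backward passes coincide.

## 4 Application to dynamic multiplex networks

The following consequences hold under Assumptions 1 and 2, with $D\ge\log^4n$.

**Fixed positions.** Under the hypothesis of equal layers, a compressive bootstrap can be universally valid exactly when $K\rho\to\infty$. Baum et al. (2025) work with fixed positions, fixed $K$ and $\rho=1$. Then $\gamma_1=K^{-1/2}$, so the error does not vanish however large $n$ is. With $n_{\rm rep}$ independent replicates of each layer, $K$ becomes $Kn_{\rm rep}$. Replicates therefore help where additional nodes do not. Theorem 3.3 does not assert that the plug-in bootstrap fails for the particular statistic $\psi_n$.

**Random sender positions.** The condition becomes $K\rho\sqrt n\to\infty$. The same copies then calibrate $\psi_n$ at any embedding dimension, including a data-driven one, as well as kernel and two-to-infinity statistics. Only the resampler needs the true $d$. If the $y_j$ are also random and independent of the $x_i$, the guarantees hold conditionally on any $Y$ satisfying Assumption 1.

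**Layer–time interactions.** Equality of layers alone can also be tested exactly by reshuffling the layer labels of each node pair. That method keeps the whole pooled network, so it cannot test the latent structure itself. Our results apply to such tests. Take $K=1$ and let the rows be sender–layer pairs, with boundedly many layers. Definition 2.1 is then the general DMPRDPG of dimension $d$, which is the null hypothesis when testing for a layer–time interaction or an additional dimension. If the positions are i.i.d. over sender–layer pairs, every statistic can be calibrated when $n\rho\gg\sqrt n$. With fixed positions, no compressive bootstrap achieves this at any density.

## 5 Conclusion

Fixed and random latent positions give essentially the same theory for spectral estimation. For resampling they differ. Under our assumptions, a compressed network can calibrate every statistic above pooled degree $n$ in the first case, and above $\sqrt n$ in the second.

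Several questions remain. We control the size of the tests and the information retained by the copies, but we do not analyse power. The exact version is not shown to run in polynomial time, and the exponent for the sweep version grows with $d$. We have not treated undirected graphs or growing $T$. When both sets of positions are random and smoothly distributed, degree $\gg\sqrt n$ suffices, but we do not know whether it is necessary.

## Appendix A: Proofs

An event holds *with overwhelming probability* (w.o.p.) if, for each fixed $p$, it has probability at least $1-n^{-p}$, with constants that may depend on $p$. We write $O_*(a)$ for a random quantity whose $L^p$ norm is at most $C_pa$ for every $p$. Let $e_j$ be independent centred binomial variables with variances at most $\mu$. For deterministic $a_j$, Bernstein's inequality gives

$$\sum_ja_je_j=O_*\big(\sqrt\mu\,|a|+\max_j|a_j|\big),\qquad \Big|\sum_ja_je_j\Big|\le C\big(\sqrt{\mu\log n}\,|a|+\log n\max_j|a_j|\big)\ \text{ w.o.p.}\tag{3}$$

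### A.1 Intermediate results

**Lemma A.1.** *Let $D\ge\log^4n$. A matrix $E$ with $O(n)$ rows and columns, whose entries are independent centred $\mathrm{Bin}(K,p_{ij})$ variables with $p_{ij}\le\rho$, satisfies $\|E\|\le C\sqrt D$ w.o.p.*

*Proof.* Suppose that independent centred entries are bounded by $L$ and that their variances sum to at most $v$ in each row and column. Then $\mathbb P(\|E\|>C\sqrt v+t)\le Cne^{-ct^2/L^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). By (3), our entries are w.o.p. at most $L=C(\sqrt{\mu\log n}+\log n)$. Truncating at $L$ changes the means by an arbitrarily small power of $n$. Finally, $v\le CD$ and $L\sqrt{\log n}\le C\sqrt D$. ∎

In the rest of this subsection, $D\ge\sqrt n$ and $1\le\sigma\le D^{1/4}$.

**Lemma A.2 (Pilot).** *W.o.p. there is a matrix $G$, determined by the pilot half and its positions, with $\|G\|+\|G^{-1}\|\le C$ and the following property. After replacing every $x$ by $G^{-1}x$ and every $y$ by $G^\top y$, the errors $\delta_j=\tilde y_j-y_j$ satisfy*

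1. $\sum_j|\delta_j|^2\le Cn/D$;
2. $\max_j|\delta_j|\le CD^{-1/2}(\sqrt{\log n}+\sqrt nD^{-1}\log n)\le D^{-2/5}$;
3. $\sup_{x\in\mathcal X}\big|\mu\sum_j\lambda'(x^\top y_j)\,y_j\,x^\top\delta_j\big|\le C(1+\sqrt{\mu\log n})$.

*Proof.* Let $X$ contain the positions of the pilot half. In $\mathcal P_2$, integration by parts gives $\mathbb E[v^\top x\;v^\top\nabla\log f]=-1$ for unit $v$, so $\mathbb Exx^\top\succeq cI_d$. By Hoeffding's inequality, $X^\top X\succeq cnI_d$ w.o.p. In $\mathcal P_1$ this is assumed.

Condition on $X$ and write the pilot half as $\mu XY^\top+E$, with leading singular triple $(U,\Sigma,V)$. By Lemma A.1, its first $d$ singular values have order $D$ and the others are $O(\sqrt D)$. For two such matrices with difference $Z$, the theorem of Wedin (1972) bounds the distance between their leading left projectors by $CD^{-1}\max(\|ZV\|,\|Z^\top U\|)$, where $U,V$ may be taken from either matrix.

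The map $\Pi\mapsto\Pi X(X^\top\Pi X)^{-1}$ is $Cn^{-1/2}$-Lipschitz near the projector onto the column space of $X$. Its value there is $F_0=X(X^\top X)^{-1}$, and its value at $UU^\top$ is $F=U(X^\top U)^{-1}$. Hence $\|F-F_0\|\le C(nD)^{-1/2}$. The identity $V=(\mu YX^\top+E^\top)U\Sigma^{-1}$ reads

$$\sqrt n\,V=(Y+\mu^{-1}E^\top F)G,\qquad G=\sqrt n\,\mu X^\top U\Sigma^{-1}.$$

Both $G$ and $G^{-1}$ are bounded, and the rounding error is negligible. So it suffices to study $\mu^{-1}E^\top F$. Its Frobenius norm is at most $C\sqrt{n/D}$, which gives (1).

For (3), the part $\mu^{-1}E^\top(F-F_0)$ has Frobenius norm at most $C\sqrt n/D$ and contributes $O(1)$. The part $\mu^{-1}E^\top F_0$ contributes a linear form in $E$ with coefficients $O(1/n)$. Apply Bernstein's inequality on a polynomially fine net of $\mathcal X$.

For (2) we leave one column out, as in Abbe et al. (2020). Replace column $j$ by its mean and mark the resulting quantities by $(j)$. They are independent of the column $E_j$. By the identity for $V$, row $j$ of $V^{(j)}$ has norm at most $Cn^{-1/2}$. Also $|E_j|\le C\sqrt D$ and $|E_j^\top U^{(j)}|\le C(1+\sqrt\mu)\log n$ w.o.p. Wedin's bound gives $\|F-F^{(j)}\|\le Cn^{-1/2}D^{-1}(1+\sqrt\mu)\log n$. Using Bernstein's inequality for the second term below,

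$$|(F-F^{(j)})^\top E_j|+|(F^{(j)}-F_0)^\top E_j|\le C(nD)^{-1/2}(1+\sqrt\mu)\log n .$$

Finally $|F_0^\top E_j|\le Cn^{-1}\sqrt{D\log n}$ w.o.p. Divide by $\mu$. ∎

We call the pilot *good* if these conclusions hold. In the next two lemmas we condition on a good pilot half and its positions, and use the transformed coordinates. This changes only the constants of the class. The rows of $I$ remain independent, and

$$\mu\sum_j|\delta_j|^2\le C,\qquad \mu\sum_j|\delta_j|\le C\sqrt D.$$

Fix a row and drop its index. Write $x$ for its position, $a$ for its binary entries and $s_j$ for its pooled counts. Put $e_j=s_j-\mu x^\top y_j$. The row log-likelihood has the form $\ell(x)=\sum_js_j\lambda(x^\top y_j)-\Psi(x)$, with gradient $\dot\ell(x)=\sum_je_j\lambda'(x^\top y_j)y_j$. In $\mathcal P_1$ we regard the law of $x$ as a point mass.

**Lemma A.3 (Row estimates).** *Both $\check x-x$ and $\hat x-x$ are $O_*(D^{-1/2})$. In $\mathcal P_2$, moreover,*

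$$\|\mathbb E[x-\hat x\mid a,z]\|_4\le C(\sigma+\sqrt{\mu\log n})/D.$$

*Proof.* Since $\tilde Y^\top\tilde Y=nI_d$ up to rounding,

$$D(\check x-x)=\sum_j\tilde y_j(e_j-\mu x^\top\delta_j)+\sigma g'+o(1)=O_*(\sqrt D).$$

So w.o.p. $|\check x-x|\le D^{-2/5}$. On this event all $\check x^\top\tilde y_j$ lie in $[c_0,1-c_0]$, and $\Gamma\neq0$. Before projection we then have

$$\hat x-x=\Gamma\Big\{\sum_j\lambda'(\check x^\top\tilde y_j)\tilde y_j(e_j-\mu x^\top\delta_j)+\sigma g''_1\Big\},$$

where $g_1''$ is the $l=1$ block of $g''$. Expanding in $\check x$ about $x$, the terms containing $e_j$ sum to

$$\dot\ell(x)+\sum_je_j\{\lambda'(x^\top\tilde y_j)\tilde y_j-\lambda'(x^\top y_j)y_j\}+\Big\{\sum_je_j\lambda''(x^\top\tilde y_j)\tilde y_j\tilde y_j^\top\Big\}(\check x-x)+O\Big(|\check x-x|^2\sum_j|e_j|\Big).$$

The last three terms are $O_*(1)$ by (3). The terms containing $\mu x^\top\delta_j$ differ from the sum in Lemma A.2(3) by $O\{\mu\sum_j|\delta_j|(|\check x-x|+|\delta_j|)\}=O_*(1)$. The projection is therefore inactive w.o.p., and $\hat x$ is always bounded. Hence

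$$\hat x-x=\Gamma\dot\ell(x)+O_*\{(\sigma+\sqrt{\mu\log n})/D\}.\tag{4}$$

As $\|\Gamma\|\le2/D$ and $\dot\ell(x)=O_*(\sqrt D)$, the first claim follows.

In $\mathcal P_2$, the density of $x$ given $(a,z)$ is proportional to $fe^{\ell}$, which is $C^1$ with compact support. Its gradient integrates to zero, so $\mathbb E[\dot\ell(x)\mid a,z]=-\mathbb E[\nabla\log f(x)\mid a,z]$. The right side is bounded in $L^4$. Since $\Gamma$ is a function of $z$, (4) gives the second claim. ∎

**Lemma A.4 (A nearby law with known conditionals).** *Given a good pilot, there is a law $\tilde P$ of $(A_I,z)$ under which $A_I$, given $(z,w)$, has law $\pi(\cdot\mid w)$. Its Hellinger distance from the true law is at most*

$$\epsilon_1=C\sigma\gamma_1\ \text{ in }\mathcal P_1,\qquad \epsilon_2=C\big(\sigma^2\gamma_2+\sigma\sqrt{\log n/D}\big)\ \text{ in }\mathcal P_2.$$

*Moreover, $\tilde P(\mathcal A)\le C\,P(\mathcal A)^{1/2}$ for every event $\mathcal A$ concerning a single row and its measurement.*

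*Proof.* *Construction.* Consider one row. Let $\mathcal G$ be the event that $|x-\check x|$ and $|x-\hat x|$ are at most $D^{-2/5}$. It depends only on $(x,z)$ and holds w.o.p. Put

$$v=x-\hat x,\qquad m(u)=(u^{\otimes l}/l!)_{l=1}^4,\qquad \Delta m=m(x-\check x)-m(\hat x-\check x),$$

$$h_j(u)=\lambda(u^\top y_j)-\lambda(u^\top\tilde y_j),\qquad \Lambda_j=\lambda(\hat x^\top\tilde y_j)+\langle m(-\delta_j),[\phi(\tilde y_j,\hat x)]\rangle .$$

We have the identity

$$\lambda(x^\top y_j)=\lambda(\hat x^\top y_j)+\{\lambda(x^\top\tilde y_j)-\lambda(\hat x^\top\tilde y_j)\}+\{h_j(x)-h_j(\hat x)\}.$$

On $\mathcal G$, Taylor's theorem shows that the first term is $\Lambda_j+O(D^{-2})$ and the second is $\langle\Delta m,\phi(\check x,\tilde y_j)\rangle+O(D^{-2})$. Multiply by $s_j$, sum, and use $\sum_js_j\phi(\check x,\tilde y_j)=z''-\sigma g''$. With $\hat e_j=s_j-\mu\hat x^\top y_j$, this gives

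$$\ell(x)=\sum_js_j\Lambda_j+\Theta(x,z)+W,$$

$$W=\sum_j\hat e_j\{h_j(x)-h_j(\hat x)\}-\sigma\langle\Delta m,g''\rangle+O\Big(D^{-2}\sum_js_j\Big),$$

where $\Theta=\langle\Delta m,z''\rangle+\mu\sum_j\hat x^\top y_j\{h_j(x)-h_j(\hat x)\}-\Psi(x)$ does not involve $a$.

Define $L=\mathbb E[1_{\mathcal G}e^{-W}\mid a,z]$. Multiplying the true density of $(a,z)$ by $L$ gives

$$\Omega(z)\exp\Big\{\sum_js_j\Lambda_j-\frac1{2\sigma^2}\Big|z-\sum_js_j\phi_j\Big|^2\Big\}$$

for some function $\Omega$. Normalize, and let $\tilde P$ be the product over the rows. Given $z$, its law for $A_I$ is proportional to

$$\pi(A_I)\prod_j\exp\langle m(-\delta_j),w_j\rangle.\tag{5}$$

Conditioning on $w$ removes the last factor, as required.

*Size of $W$.* The first three derivatives of $h_j$ are $O(|\delta_j|)$ on bounded sets. Put $\Xi=\sum_j(s_j+\mu)|\delta_j|=O_*(\sqrt D)$. For $l=1,2$, by (3) and Lemma A.3,

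$$\xi_l:=\sum_j\hat e_j\nabla^lh_j(\hat x)=\sum_je_j\nabla^lh_j(x)+O(|v|\,\Xi)=O_*(1).$$

The first sum in $W$ equals $v^\top\xi_1+\frac12v^\top\xi_2v+O(|v|^3\Xi)$. On $\mathcal G$ we also have $\Delta m=(v,0,0,0)+O_*(1/D)$. Consequently, on $\mathcal G$,

$$W=v^\top\xi+O_*(\sigma/D),\qquad \xi=\xi_1-\sigma g_1''=O_*(\sigma).$$

Note that $\xi$ is a function of $(a,z)$ alone. Expanding $h_j$ about $x$ instead gives, on $\mathcal G$,

$$|W|\le D^{-2/5}\Big|\sum_je_j\nabla h_j(x)\Big|+CD^{-4/5}\Xi+C|g''|+CD^{-2}\sum_js_j .$$

For $|a_j|\le1$ we have $\mathbb Ee^{\sum a_je_j}\le e^{\mu\sum a_j^2}$ and $\mathbb Ee^{\sum|a_j|s_j}\le e^{2\mu\sum|a_j|}$. So each term has bounded exponential moments of every fixed order, and $1_{\mathcal G}e^{|W|}=O_*(1)$. Using $|e^{-W}-1+W|\le W^2e^{|W|}$, we obtain

$$L=1-\mathbb E[v\mid a,z]^\top\xi+O_*(\sigma^2/D).$$

By Lemma A.3, $\|L-1\|_2\le C\sigma/\sqrt D$ in $\mathcal P_1$, and $\|L-1\|_2\le C\sigma(\sigma+\sqrt{\mu\log n})/D$ in $\mathcal P_2$. The squared Hellinger distance for one row is at most $\mathrm{Var}(L)/(\mathbb EL)^2$. Summing over the rows gives the stated bounds. The last assertion follows from Cauchy–Schwarz. ∎

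### A.2 Proof of Theorem 3.1

*Error.* Write $Q_h^+$ and $Q_h^-$ for the forward and backward passes over $I_h$. Extend $\tilde P$ to the whole network by giving the pilot half its true law. For a bad pilot, draw $(z,w)$ from the true law and then draw $A_I$ from $\pi(\cdot\mid w)$. Bad pilots add at most $n^{-5}$ to the distance in Lemma A.4, which we absorb into $\epsilon_r$.

Under $\tilde P$, the two updates in step 4 are time reversals of one another. Applying data processing twice, we get

$$P(A)Q_h^-(A,A')\approx P(A')Q_h^+(A',A),\tag{6}$$

where $\approx$ means that the two laws of $(A,A')$ are within Hellinger distance $2\epsilon_r$. Therefore

$$P(A)Q_1^-(A,A')Q_2^-(A',A^\circ)\approx P(A')Q_1^+(A',A)Q_2^-(A',A^\circ)\approx P(A^\circ)Q_2^+(A^\circ,A')Q_1^+(A',A).$$

Under the last law, $A$ is generated from the hub exactly as a copy is. Appending $B$ copies drawn from the hub preserves the distances and makes the last law exchangeable. The error is thus at most $4\epsilon_r$.

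*Memory.* A pass draws the new half using only $(\tilde Y,z,w)$. For every input, $(\tilde Y,w)$ lies in a fixed set of size $e^{Cn\log n}$. The vector $z$ has $O(n)$ coordinates, which are successively Gaussian with variance $\sigma^2$ and means $O(n^4)$. Compare with a uniform law for $(\tilde Y,w)$ and independent $N(0,n^{20})$ coordinates for $z$. The divergence is at most $Cn\log n$. By the chain rule, the same order bounds the divergence of the hub from a fixed reference law. The copies are generated from the hub alone. ∎

### A.3 Proof of Theorem 3.2

The operation count is immediate from the cap on the number of draws. Here $\mu\le C_0$, so under $q_{ij}^0$ the count $s=S_{ij}$ satisfies $\mathbb P(s=0)\ge c$ and $\mathbb E[s^4e^{3s}]\le C\mu$. Suppose that $|\theta_{ij}|+\kappa_{ij}\le\delta:=C_4\sigma^{-1}\log n$, and note that $\delta\le1$. Since $|e^{\theta_{ij}s-\kappa_{ij}s^2}-1|\le\delta s^2e^s$,

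$$q_{ij}\le Ce^sq_{ij}^0,\qquad q_{ij}(s=0)\ge c,\qquad \chi^2(q_{ij}\|q_{ij}^0)\le C\mu\delta^2.\tag{7}$$

*Error.* Consider the ideal sweep, which never gives up. Each column update is reversible for $\pi(\cdot\mid w)$, so the forward and backward sweeps are time reversals of one another. Start from $\tilde P$ with a good pilot. Every intermediate state then has law $\tilde P$. We show that the implemented sweep gives up with probability at most $n^{-10}$.

Under the true law, $\theta_{ij}=\sigma^{-2}\langle\phi_{ij},\sigma g_i+S_{ij}\phi_{ij}\rangle$ and $|\phi_{ij}|\le C$. So $|\theta_{ij}|+\kappa_{ij}\le C\sigma^{-1}\log n$ w.o.p. The last assertion of Lemma A.4 transfers this to $\tilde P$.

Now fix $z$ and the columns other than $j$, and assume this bound. Let $q=\prod_iq_{ij}$. By (5), the current column has law $\tilde q\propto q\exp(\sum_ia_iS_{ij})$ with $|a_i|\le C|\delta_j|$. Since $D\ge\sqrt{n\log n}$, Lemma A.2(2) gives $|\delta_j|\le C\sqrt{\log n/D}$. By (7),

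$$\mathbb E_q(\tilde q/q)^2\le\prod_i(1+C\mu a_i^2)\le n^C.$$

The measurement $w_j$ has at most $n^C$ possible values. So the values with $q$-probability at most $u$ have total $q$-probability at most $n^Cu$. By Cauchy–Schwarz, their total $\tilde q$-probability is at most $n^C\sqrt u$. Take $u=n^{1-C_3}$. For any other value, $n^{C_3}$ draws all fail with probability at most $e^{-n}$.

For large $C_3$ and $C_4$, a union bound proves the claim. Hence (6) holds with an additional $O(n^{-5})$, and the error is at most $C\epsilon_2$. In the present range, $\epsilon_2\le C\sigma^2\sqrt n/D$.

*Memory.* The pair $(\tilde Y,z)$ costs $Cn\log n$, as before. For each column, use a reference that gives up with probability $1/2$ and otherwise draws from $q^0=\prod_iq_{ij}^0$. For any input and history, the algorithm outputs a given column with probability at most $n^{C_3}q$, and only when (7) holds. By Jensen's inequality, the conditional divergence is at most

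$$\log\Big\{2+2n^{2C_3}\prod_i\big(1+\chi^2(q_{ij}\|q_{ij}^0)\big)\Big\}\le C\log n+CD\delta^2.$$

Sum over the columns of the two passes that produce the hub. ∎

### A.4 Proof of Theorem 3.3

We construct a quadratic loss that is systematically smaller on the observed network than on a copy $A^*$. Put $\nu=\mu+\log n$, so that $b=o(nD/\nu)$. Let $a\in[1/\log n,1]$ and $\eta=a/\sqrt D$.

Call a random variable *small* if its expected absolute value is at most $(Ca^2+o(1))\,n\eta^r$, uniformly in $a$. Note that $n\eta^r\ge n^{1/4}/\log^2n$.

**Step 1: a prior.** Fix an admissible density $f$, an interior point $y_0$ of $\mathcal Y$ and a unit vector $v_0\perp y_0$. Draw the $x_i$ from $f$ and draw independent uniform signs $\tau_j$ for $j\le\lfloor M/4\rfloor$. Give two columns $(j,+)$ and $(j,-)$ the positions $y_0\pm\eta\tau_jv_0$. The remaining columns are *anchors*, with fixed positions whose Gram matrix is $\succeq c_1nI_d$.

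The parameter is $\vartheta=(X,\tau)$ if $r=1$, and $\vartheta=\tau$ if $r=2$. It defines a member of $\mathcal P_r$, except with probability $e^{-cn}$. Define

$$\beta(x)=\tfrac12\{\lambda(x^\top y_0+\eta x^\top v_0)-\lambda(x^\top y_0-\eta x^\top v_0)\},\qquad\beta_i=\beta(x_i).$$

On $\mathcal X$ we have $|\beta|+|\nabla\beta|\le C\eta$ and $v_0^\top\nabla\beta\ge\eta$.

Let $O_i$ consist of the anchor entries of row $i$ and the sums $A^k_{i,(j,+)}+A^k_{i,(j,-)}$. The pair $(X,O)$ is independent of $\tau$. Let $n_{ij}$ count the layers in which this sum is one, and put $R_{ij}=S_{i,(j,+)}-S_{i,(j,-)}$. The form of the likelihood, and the fact that $A^*$ is generated from $A$ alone, give three facts.

- (a) Given $\mathcal F=(X,\tau,O)$, the $R_{ij}$ are independent. Each is a sum of $n_{ij}$ independent signs with probabilities proportional to $e^{\pm\beta_i\tau_j}$.
- (b) Given $(A,A^*,X)$, the $\tau_j$ are independent with means $\bar\tau_j=\tanh(\sum_i\beta_iR_{ij})$.
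- (c) Given $(A,A^*,\tau)$, the $x_i$ are independent, with laws not depending on $A^*$.

Write $R_i$ for row $i$ of $R$. The following hold w.o.p.:

$$\max_{i,j}n_{ij}\le C\nu,\qquad \max_i\sum_jn_{ij}+\max_j\sum_in_{ij}\le CD,\tag{8}$$

$$\|R\|\le C_5\sqrt D,\qquad \max_{i,j}R_{ij}^2\le C\nu\log n=o(D),\qquad \min_i|R_i|^2\ge cD.\tag{9}$$

All but the last follow from (3) and Lemma A.1, since $\mathbb E[R_{ij}\mid X,\tau]=O(\mu\eta)$. For the last, given $(X,\tau)$ we have $\mathbb ER_{ij}^2\ge c\mu$ and $\mathbb ER_{ij}^4\le C(\mu+\mu^2)$. The lower-tail bound for sums of independent nonnegative variables gives failure probability $e^{-cD/(1+\mu)}$.

The events (8) and (9) are functions of $A$, and (8) is a function of $O$. All variables below are polynomially bounded, so we use these events inside expectations without further comment.

**Step 2: the sender errors.** Put $\hat\beta_i=\mathbb E[\beta_i\mid O_i]$, $s^2=\mathbb E(\beta_i-\hat\beta_i)^2$ and $\zeta_i=(\beta_i-\hat\beta_i)/s$. Let $\bar\zeta_i=\mathbb E[\zeta_i\mid A,\tau]$. We claim that

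$$s\asymp\eta/\sqrt D,\qquad\zeta_i=O_*(1),\qquad\mathbb E\bar\zeta_i^2\le C\eta^{3/2}.\tag{10}$$

Least squares on the anchors, projected onto $\mathcal X$, estimates $x_i$ with error $O_*(D^{-1/2})$. Conditional expectation contracts $L^p$, so $\beta_i-\hat\beta_i=O_*(\eta/\sqrt D)$. For the reverse bound we use the van Trees argument (Gill and Levit, 1995). With $\dot\ell$ the score of row $i$, integration by parts gives

$$\mathbb E[(\hat\beta_i-\beta_i)\,v_0^\top(\dot\ell+\nabla\log f)(x_i)]=\mathbb E[v_0^\top\nabla\beta(x_i)]\ge\eta.$$

The second factor has second moment at most $CD$, so $s\ge c\eta/\sqrt D$.

For the third claim, let $h$ be the Hellinger distance between the laws of $x_i$ given $(A,\tau)$ and given $O_i$. Then $\mathbb Eh^2$ is at most the mutual information between $x_i$ and the signs in row $i$, given $(O_i,\tau)$. Comparing with signs drawn using $\hat\beta_i$ bounds this by $\frac12\mathbb E[(\beta_i-\hat\beta_i)^2\sum_jn_{ij}]\le C\eta^2$. For any two laws, Cauchy–Schwarz gives

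$$|\mathbb E_PF-\mathbb E_QF|\le d_H(P,Q)\,(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}).\tag{11}$$

Hence $|\bar\zeta_i|\le h\,O_*(1)$. As $h$ is bounded, Hölder's inequality gives $\mathbb E\bar\zeta_i^2\le C(\mathbb Eh^2)^{3/4}$. This proves (10).

**Step 3: the receiver errors.** Put $\hat\tau_j=\tanh(\sum_i\hat\beta_iR_{ij})$, $e=\tau-\bar\tau$ and $J=sR$. By (9) and (10), $\|J\|\le C\eta$. We claim that

$$\tau-\hat\tau=e+J^\top\zeta+\xi,\qquad\mathbb E|\xi|^2\le Ca^4n\eta^2.\tag{12}$$

For $\mathcal F$-measurable $v_i$, (a) and (8) bound the conditional $L^p$ norm of $\sum_iv_iR_{ij}$ by $C_p(\sum_iv_i^2n_{ij})^{1/2}$. Here the conditional mean is handled by Cauchy–Schwarz and $\eta^2D\le1$. So the arguments of both hyperbolic tangents have conditional $L^p$ norms at most $C_pa$. Now use

$$|\tanh u-\tanh u'-(u-u')|\le|u-u'|\max(u^2,u'^2).$$

This gives $\mathbb E[\xi_j^2\mid\mathcal F]\le Ca^4s^2\sum_i\zeta_i^2n_{ij}$. Summing over $j$ proves (12).

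**Step 4: the loss.** The quantities $R$, $\hat\beta$ and $\hat\tau$ are fixed functions of a network. Let $\tilde R=R/(2C_5\sqrt D)$ if $\|R\|\le C_5\sqrt D$, and $\tilde R=0$ otherwise. Write $\mathrm{off}(\cdot)$ for deletion of the diagonal, and define

$$r=1:\ \ u=\begin{pmatrix}\zeta\\ \tau-\hat\tau\end{pmatrix},\ \ H=\begin{pmatrix}0&\tilde R\\ \tilde R^\top&0\end{pmatrix};\qquad\quad r=2:\ \ u=\tau-\hat\tau,\ \ H=\mathrm{off}(\tilde R^\top\tilde R).$$

In both cases $H$ has zero diagonal and $\|H\|\le1/2$. The loss

$$\mathcal L_\vartheta(A)=u^\top(I-H)u$$

depends only on $\vartheta$ and the network. Stars denote the same quantities computed on $A^*$.

By (12), $u=e+\Phi\zeta+\xi$. Here $\Phi\zeta=(\zeta,J^\top\zeta)$ for $r=1$, with $e$ and $\xi$ placed in the second block, and $\Phi=J^\top$ for $r=2$. Thus $\|\Phi\|\le C\eta^{r-1}$.

We next show that

$$\mathrm{Var}\,|u|^2\le Cn.\tag{13}$$

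This is clear for $|\zeta|^2$, a sum of i.i.d. terms. The law of $|\tau-\hat\tau|^2$ given $\tau$ does not depend on $\tau$, and given $\tau$ the rows are independent. Omitting row $i$ from $\hat\tau$ changes $|\tau-\hat\tau|^2$ by $\hat\beta_i\sum_jv_jR_{ij}+O(\eta^2|R_i|^2)$, with bounded $v_j$ independent of that row. The second moment of this change is at most $C\eta^2(D+\eta^2D^2)+C\eta^4D^2\le C$. The Efron–Stein inequality gives (13).

**Step 5: moving the estimates does not help the copy.** The vector $\Delta=u^*-u$ is a function of $(A,A^*)$. Let $v=(I-H^*)\Delta/|\Delta|$, with $v=0$ if $\Delta=0$. Then

$$\mathcal L_\vartheta(A^*)-u^\top(I-H^*)u\ \ge\ 2|\Delta|\,v^\top u+\tfrac12|\Delta|^2\ \ge\ -2(v^\top u)^2.\tag{14}$$

Put $\omega_i=\mathrm{Var}(\zeta_i\mid A,\tau)=O_*(1)$. Since $|v|\le3/2$, facts (b) and (c) give

$$\mathbb E(v^\top u)^2\le C\{1+\mathbb E\max_i\omega_i+\mathbb E|\Phi\bar\zeta|^2+\mathbb E|\xi|^2\}\le C\{n^{1/8}+n\eta^{2r-1/2}+a^4n\eta^2\}.$$

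So the right side of (14) is small.

**Step 6: reduction to diagonal terms.** Let $G$ be $H$ or $H^*$. The vector $u'=u-e$ is a function of $(A,X)$. Write

$$u^\top Gu=Z_G+u'^\top Gu',\qquad Z_G=e^\top Ge+2e^\top Gu'.$$

By (b), and because $G$ has zero diagonal, $\mathbb EZ_G=0$ and $\mathbb EZ_G^2\le C\mathbb E(\|G\|_F^2+|u'|^2)\le Cn$.

Let $\Gamma=\Phi^\top G\Phi$. In both cases $\|\Gamma\|\le C\eta^r$; for $r=1$ this uses the block form of $G$. By (12), $u'^\top Gu'-\zeta^\top\Gamma\zeta$ is small.

The off-diagonal part of $\zeta^\top\Gamma\zeta$ is also small. Replacing $\zeta$ by $\zeta-\bar\zeta$ in it costs at most $Cn\eta^{r+3/4}$ in expectation, by (10). After this replacement, (c) bounds its second moment by

$$2\mathbb E\sum_{i\ne i'}\Gamma_{ii'}^2\omega_i\omega_{i'}\le2\mathbb E\sum_i\omega_i^2\|\Gamma\|^2\le Cn\eta^{2r}.$$

Hence

$$u^\top Gu=Z_G+\sum_i\zeta_i^2\Gamma_{ii}+\text{small}.\tag{15}$$

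For $r=1$, $\Gamma_{ii}$ equals $2s\tilde R_i^\top R_i$ when $G=H$, and $2s\tilde R_i^{*\top}R_i$ when $G=H^*$. For $r=2$, $\Gamma_{ii}=s^2R_i^\top GR_i$.

**Step 7: the copy loses the diagonal terms.** Condition on $\mathcal F$, assume (8), and put $\Lambda=D/\nu$, which tends to infinity. The mean of $R_i$ has squared norm at most $C\eta^2\sum_jn_{ij}^2\le C\nu$. Its centred entries are independent and sub-Gaussian with variance proxies $n_{ij}$.

Let $\Upsilon_i$ be either $|v^\top R_i|/\sqrt D$ for a fixed vector with $|v|\le1$, or $|R_i^\top GR_i|/D$ for a fixed symmetric $G$ with zero diagonal and $\|G\|\le1$. We claim that

$$\log\mathbb E[e^{\theta\Lambda\Upsilon_i}\mid\mathcal F]\le C+C\theta^2\Lambda,\qquad0<\theta\le c.\tag{16}$$

The linear case is Hoeffding's lemma. For the quadratic case, recall the Hanson–Wright bound (Rudelson and Vershynin, 2013). If $g$ has independent centred entries with variance proxy one and $G'$ has zero diagonal, then $\log\mathbb Ee^{tg^\top G'g}\le Ct^2\|G'\|_F^2$ for $|t|\le c/\|G'\|$. Apply it with $G'_{jj'}=\sqrt{n_{ij}n_{ij'}}\,G_{jj'}$ and $|t|\asymp\theta/\nu$, noting that $\|G'\|\le C\nu$ and $\|G'\|_F^2\le C\nu D$. The mean of $R_i$ adds a constant $O(\nu)$ and a linear term with variance proxy $O(\nu^2)$. This proves (16).

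Now let $v$ or $G$ be random, with conditional mutual information $\iota_i$ with $R_i$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), turns (16) into

$$\mathbb E[\Upsilon_i\mid\mathcal F]\le\frac{\iota_i+C}{\theta\Lambda}+C\theta.\tag{17}$$

The rows of $R$ are conditionally independent. So, for functions of $A^*$, the sum $\sum_i\iota_i$ is at most the conditional mutual information between $R$ and $A^*$. This is at most $b=o(n\Lambda)$. Letting $\theta\to0$ slowly gives $\sum_i\mathbb E\Upsilon_i=o(n)$. By (9), $\Upsilon_i\le C$, so Cauchy–Schwarz gives $\mathbb E\sum_i\zeta_i^2\Upsilon_i=o(n)$. For $G=H^*$ we have $|\Gamma_{ii}|\le C\eta^r\Upsilon_i$, and therefore the sum in (15) is small.

For $G=H$ and $r=1$, (9) gives $\Gamma_{ii}\ge c\eta$. For $r=2$, write $H=\mathrm{off}(\tilde R_i\tilde R_i^\top)+H^{(i)}$, where $H^{(i)}$ is computed after setting row $i$ of $R$ to zero. By (9), the first part contributes at least $cs^2D^{-1}(|R_i|^4-\sum_jR_{ij}^4)\ge c\eta^2$ to $\Gamma_{ii}$. The second part is covered by (17) with $\iota_i=0$. As $\mathbb E\big||\zeta|^2-N\big|\le C\sqrt n$, in both cases

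$$\sum_i\zeta_i^2\Gamma_{ii}\ge cn\eta^r-\text{small}\qquad(G=H).$$

**Step 8: conclusion.** Put $g=\sqrt n\,\eta^r=a^r\gamma_r$, and

$$V=\frac{\mathcal L_\vartheta(A)-\mathbb E|u|^2}{\sqrt n},\qquad V^*=\frac{\mathcal L_\vartheta(A^*)-\mathbb E|u|^2}{\sqrt n}.$$

By (13)–(15) and Step 7, there is a constant $c_*>0$ such that

$$V\le V_0-c_*g+E_0,\qquad V^*\ge V_1-E_1.\tag{18}$$

Here $V_0,V_1$ are centred with bounded variances, and $E_0,E_1\ge0$ have means at most $(Ca^2+o(1))g$. Also $|\bar\tau-\hat\tau|\le|J^\top\zeta|$, so $|u'^\top Hu'|\le C\eta^r|\zeta|^2$ and $\|V\|_2\le C(1+g)$.

*Part 2.* Take $a=\max\{1/\log n,\gamma_r^{-1/(2r)}\}$, so that $a\to0$ and $g\to\infty$. By (18), $\mathbb P(V\le-c_*g/2)\to1$ and $\mathbb P(V^*\le-c_*g/2)\to0$. Both limits therefore hold along some admissible sequence $\vartheta_n$. For $\mathcal T_n=-\mathcal L_{\vartheta_n}$ we get $p_{\mathcal T_n}-1/(B+1)\to0$ in probability. This proves Part 2.

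*Part 1.* Take $a$ to be a small constant. Let $F_t$ clip its argument to $[-t,t]$. It is monotone and 1-Lipschitz, and $|F_t(v)-v|\le v^2/t$. With $t$ a large multiple of $(1+g^2)/g$, (18) gives

$$\mathbb EF_t(V^*)-\mathbb EF_t(V)\ge c_*g/2-C(1+g^2)/t\ge c_*g/4.$$

Let $h$ be the Hellinger distance between the laws of $(\vartheta,A)$ and $(\vartheta,A^*)$. The triangle inequality gives $\|F_t(V^*)\|_2\le\|V\|_2+th$. So (11) yields

$$c_*g/4\le h\{C(1+g)+th\},$$

and hence $h\ge c\min(1,g)$. Finally, $h^2$ is the prior average of the squared distances at fixed $\vartheta$. Inadmissible parameters contribute at most $2e^{-cn}$ to it. ∎

### A.5 Proof of Corollary 1

If $\gamma_r\to0$, Theorem 3.1 supplies a compressive bootstrap with vanishing error.

Otherwise, pass to a subsequence on which $\gamma_r$ is bounded below. For any compressive bootstrap, Theorem 3.3 gives a null law and an event $\mathcal A$ with $P(A\in\mathcal A)-P(A_1^*\in\mathcal A)\ge\delta$, for a constant $\delta>0$. Take $\mathcal T=1_{\mathcal A}$. Each copy outranks $A$ with probability at most $(1-\delta)/2$. So $\mathbb Ep_{\mathcal T}$ is at least $\delta/4$ below the mean of the uniform law on $\{1/(B+1),\dots,1\}$. Hence $P(p_{\mathcal T}\le\alpha)\ge\alpha+\delta/4$ for some $\alpha$.

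For the last statement, the distance between the laws of $A$ and $A_1^*$ is at most $2\varepsilon$, so Theorem 3.3 gives the lower bound. The upper bound is trivial if $\gamma_r\ge1$. Otherwise it follows from Theorem 3.1, because $\sqrt{\log n/D}\le\gamma_r$ when $D^r\le n^{3/2}$. ∎

## References

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48, 1452–1474.

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Symposium on Theory of Computing*.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2479–2506.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50, 2514–2544.

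Baum, M., Sanna Passino, F. and Gandy, A. (2024). Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. arXiv:2410.09810.

Baum, M., Sanna Passino, F. and Gandy, A. (2025). Statistical hypothesis testing for differences between layers in dynamic multiplex networks. arXiv:2512.03983.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76, 633–642.

Bhaduri, R., Bhattacharyya, A., Barber, R. F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

Davis, E., Gallagher, I., Lawson, D. J. and Rubin-Delanchy, P. (2023). A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.

Dilworth, E., Davis, E. and Lawson, D. J. (2025). Valid bootstraps for network embeddings with applications to network visualisation. *Conference on Uncertainty in Artificial Intelligence*.

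Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3, 1189–1242.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Green, A. and Shalizi, C. R. (2022). Bootstrapping exchangeable random graphs. *Electronic Journal of Statistics*, 16, 1058–1095.

Le Cam, L. (1974). On the information contained in additional observations. *Annals of Statistics*, 2, 630–649.

Levin, K. and Levina, E. (2025). Bootstrapping networks with latent space structure. *Electronic Journal of Statistics*, 19, 745–791.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, no. 82.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *International Conference on Artificial Intelligence and Statistics*.

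Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., Park, Y. and Priebe, C. E. (2017). A semiparametric two-sample hypothesis testing problem for random graphs. *Journal of Computational and Graphical Statistics*, 26, 344–354.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 99–111.

Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *Journal of the American Statistical Association*, 118, 651–664.

Zu, T. and Qin, Y. (2024). Local bootstrap for network data. *Biometrika*, 112, asae046.
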